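# A Short Proof of the Permutation Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail and Mertsalov bounded the out-sample error of a classifier, uniformly over the model, by how well the model fits permuted labels. Their proof uses two ghost data sets and a matching between families of sign sequences. We give a proof that uses neither. Once the labels are fixed, a one-line identity compares the true data with the permuted data, and McDiarmid's inequality finishes the argument. The hypotheses and the leading constant are unchanged, and the error term is smaller.

## 1 Introduction

A model that cannot fit shuffled labels should not be able to overfit the real ones. To make this precise, let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be an *iid* sample from an arbitrary distribution $p(\mathbf x,y)$ on $\mathbb R^d\times\{\pm1\}$. Let $\mathcal H$ be a set of $\pm1$-valued hypotheses, closed under negation. As usual, suprema over $\mathcal H$ are taken to be measurable. The in-sample and out-sample errors are

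$$e_{\rm in}(h)=\frac1n\sum_{i=1}^n(h(\mathbf x_i)-y_i)^2,\qquad e_{\rm out}(h)=\mathbb E[(h(\mathbf x)-y)^2].$$

We compare the worst generalization error with the best correlation attainable after the labels are rearranged by a permutation $\pi$:

$$G=\sup_{h\in\mathcal H}\{e_{\rm out}(h)-e_{\rm in}(h)\},\qquad Q^\pi=\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n y_{\pi_i}h(\mathbf x_i).$$

With $\pi$ uniform, the in-sample and out-sample *permutation complexities* are $\mathcal P_{\rm in}(\mathcal H|D)=\mathbb E_\pi[Q^\pi]$ and $\mathcal P_{\rm out}(\mathcal H)=\mathbb E_{D,\pi}[Q^\pi]$. The main theorem of Magdon-Ismail and Mertsalov (2011, Theorem 5) says that, with probability at least $1-\delta$,

$$G\le 4\mathcal P_{\rm out}(\mathcal H)+3\sqrt{\frac8n\ln\frac6\delta}.\tag{1}$$

A small example shows the idea of our proof. Suppose the labels $(+,+,+,+,-,-)$ are permuted to $(+,-,+,+,+,-)$. Labels 2 and 5 are flipped and the rest are kept. Write the correlation of $h$ with the true labels as $U+V$, where $U$ comes from the kept positions and $V$ from the flipped ones. Its correlation with the permuted labels is then $U-V$. Given the labels, $U$ and $V$ are independent, and

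$$(U+V)-\mathbb E[U+V]=(U-\mathbb EV)+(V-\mathbb EU).$$

The two terms on the right are partial averages of $U-V$ and of $V-U$, and neither of those exceeds $Q^\pi$.

### 1.1 Our Results

We prove that, with probability at least $1-\delta$,

$$G\le 4\mathcal P_{\rm out}(\mathcal H)+\frac2{\sqrt n}+\sqrt{\frac8n\ln\frac1\delta}.$$

This implies (1) for every $n$, every $\delta\in(0,1)$ and every distribution, balanced or not. The whole proof is in Section 3.1, and the only result it quotes is McDiarmid's inequality.

The same lemma yields the computable form of the bound (their Corollary 4), with $\ln(3/\delta)$ in place of $\ln(12/\delta)$.

**Note to Practitioners.** The lemma treats each permutation separately. The computable bound therefore holds with the same error term whether one averages over all $n!$ permutations or uses just one.

**Paper Outline.** After discussing earlier work, we recall the permutation estimate in Section 2, which is needed only for Corollary 1. Section 3 proves the bounds, and Section 4 compares the two proofs.

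### 1.2 Related Work

Three lines of work bear on the argument.

(i) *Permutation bounds.* The permutation estimate, the permutation complexity and the bound (1) are due to Magdon-Ismail and Mertsalov (2011). The companion paper of Magdon-Ismail (2010) gives the bound for the 0–1 loss. Their argument with a second ghost data set is the only earlier proof we know. Golland *et al.* (2005) had studied label permutation as a significance test. The permutational Rademacher complexity of Tolstikhin *et al.* (2015) is a different quantity, designed for transductive learning.

(ii) *Symmetrization.* Bounding an expected supremum and then applying McDiarmid's inequality is the standard pattern for Rademacher bounds (Koltchinskii, 2001; Bartlett and Mendelson, 2002). In expectation, our inequality (4) is the classical symmetrization inequality (Giné and Zinn, 1984) for one fixed sign sequence. Magdon-Ismail and Mertsalov also use the fact that the signs may be arbitrary. Splitting a sample and averaging out a part of it is a familiar device, related to the arguments for the maximum discrepancy (Bartlett *et al.*, 2002) and to Tolstikhin *et al.* (2015, Theorem 2).

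(iii) *Conditioning on the labels.* This is common in the analysis of imbalanced classification; see for example Lyu *et al.* (2025).

Our contribution is to observe that conditioning on the labels turns a permutation into a fixed sign sequence, so that the dependence among the permuted labels never has to be handled.

## 2 The Permutation Estimate

In the permuted problem, the training data are $(\mathbf x_i,y_{\pi_i})$. A test example pairs a uniformly chosen input of $D$ with an independent, uniformly chosen label of $D$. Write $\bar y=\frac1n\sum_iy_i$ and $\bar h=\frac1n\sum_ih(\mathbf x_i)$. Since $(a-b)^2=2-2ab$ for $a,b\in\{\pm1\}$, the errors in this problem are

$$e^\pi_{\rm in}(h)=2-\frac2n\sum_{i=1}^ny_{\pi_i}h(\mathbf x_i),\qquad e^\pi_{\rm out}(h)=\frac1{n^2}\sum_{i,j=1}^n(h(\mathbf x_i)-y_j)^2=2-2\bar y\bar h.$$

Let $g^\pi$ minimize $e^\pi_{\rm in}$ over $\mathcal H$, so that $e_{\rm in}^\pi(g^\pi)=2-2Q^\pi$. The *permutation estimate* is $\widehat e_{\rm gen}(\mathcal H|D)=\mathbb E_\pi[e^\pi_{\rm out}(g^\pi)-e^\pi_{\rm in}(g^\pi)]$. Substituting the two errors recovers Theorem 4 of Magdon-Ismail and Mertsalov:

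$$4\mathcal P_{\rm in}(\mathcal H|D)=2\widehat e_{\rm gen}(\mathcal H|D)+4\bar y\,\mathbb E_\pi[\bar g^\pi].\tag{2}$$

## 3 Uniformly Bounding the Out-Sample Error

We use the bounded differences inequality in the following form.

**Lemma 1** (McDiarmid, 1989). *Let $f$ be a function of $n$ independent random variables that changes by at most $c/n$ when any one of them is changed. Then, with probability at least $1-\delta$,*

$$f\le\mathbb Ef+c\sqrt{\frac1{2n}\ln\frac1\delta}.$$

### 3.1 The Main Bound

Let $\mathbf y=(y_1,\dots,y_n)$ and $\mu=\mathbb E[y]$. Conditionally on $\mathbf y$, the inputs are independent, and $\mathbf x_i$ has distribution $p(\mathbf x\,|\,y_i)$.

**Lemma 2.** *For every permutation $\pi$,*

$$\mathbb E[G\,|\,\mathbf y]\le4\,\mathbb E[Q^\pi\,|\,\mathbf y]+2|\bar y-\mu|.$$

*Proof.* Fix $\mathbf y$. Let $A=\{i:y_{\pi_i}=y_i\}$ and $B=\{i:y_{\pi_i}=-y_i\}$. Let $\mathbb E_A$ denote integration over $\mathbf x_i\sim p(\mathbf x\,|\,y_i)$ for $i\in A$, with the other inputs held fixed, and define $\mathbb E_B$ likewise. For $h\in\mathcal H$, put

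$$U=\frac1n\sum_{i\in A}y_ih(\mathbf x_i),\qquad V=\frac1n\sum_{i\in B}y_ih(\mathbf x_i).$$

Expanding the squared errors gives

$$\tfrac12\big(e_{\rm out}(h)-e_{\rm in}(h)\big)=U+V-\mathbb E[yh(\mathbf x)].\tag{3}$$

The correlations of $h$ and $-h$ with the permuted labels are $U-V$ and $V-U$, so both are at most $Q^\pi$. Since $U$ involves only the inputs in $A$, and $V$ only those in $B$,

$$U+V-\mathbb E_AU-\mathbb E_BV=\mathbb E_B[U-V]+\mathbb E_A[V-U]\le\mathbb E_BQ^\pi+\mathbb E_AQ^\pi.\tag{4}$$

Any function from $\{\pm1\}$ to $[-1,1]$ is affine with slope in $[-1,1]$, so $\mathbb E[yh(\mathbf x)\,|\,y]=a+by$ with $|b|\le1$. Hence

$$\mathbb E_AU+\mathbb E_BV-\mathbb E[yh(\mathbf x)]=(a+b\bar y)-(a+b\mu)\le|\bar y-\mu|.\tag{5}$$

The left sides of (4) and (5) add up to (3), and their upper bounds do not involve $h$. Therefore

$$G\le2\,\mathbb E_AQ^\pi+2\,\mathbb E_BQ^\pi+2|\bar y-\mu|.$$

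Integrating over the inputs proves the lemma. ∎

**Theorem 1.** *With probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}\{e_{\rm out}(h)-e_{\rm in}(h)\}\le4\mathcal P_{\rm out}(\mathcal H)+\frac2{\sqrt n}+\sqrt{\frac8n\ln\frac1\delta}.$$

*In particular, (1) holds, even with its factor $3$ replaced by $2$.*

*Proof.* Average Lemma 2 over $\mathbf y$ and $\pi$. Since $\mathbb E|\bar y-\mu|\le\sqrt{\operatorname{Var}\bar y}\le1/\sqrt n$, we get

$$\mathbb EG\le4\mathcal P_{\rm out}(\mathcal H)+\frac2{\sqrt n}.$$

Changing one example moves every $e_{\rm in}(h)$, and hence $G$, by at most $4/n$. Lemma 1 with $c=4$ now gives the stated bound. Each of its last two terms is at most $\sqrt{(8/n)\ln(6/\delta)}$, because $\ln6>\frac12$. ∎

### 3.2 The Data Dependent Bound

To replace $\mathcal P_{\rm out}$ by an observable quantity, we apply Lemma 1 while the labels are still fixed.

**Theorem 2.** *Let $\bar Q$ be the average of $Q^\pi$ over any nonempty finite list of permutations chosen independently of $D$. With probability at least $1-\delta$,*

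$$\sup_{h\in\mathcal H}\{e_{\rm out}(h)-e_{\rm in}(h)\}\le4\bar Q+4\sqrt{\frac8n\ln\frac3\delta}.$$

*Proof.* Fix the list and let $\epsilon=\sqrt{(8/n)\ln(3/\delta)}$. Given $\mathbf y$, the quantity $G-4\bar Q$ is a function of $n$ independent inputs, and by Lemma 2 its mean is at most $2|\bar y-\mu|$. Changing one input moves $G$ by at most $4/n$ and $\bar Q$ by at most $2/n$. By Lemma 1 with $c=12$, with probability at least $1-\delta/3$,

$$G-4\bar Q\le2|\bar y-\mu|+3\epsilon.$$

This holds conditionally on each $\mathbf y$, and so also unconditionally. Lemma 1 with $c=4$, applied to $2\bar y$ and to $-2\bar y$, gives $2|\bar y-\mu|\le\epsilon$ with probability at least $1-2\delta/3$. A union bound completes the proof. ∎

For the list of all $n!$ permutations, $\bar Q=\mathcal P_{\rm in}(\mathcal H|D)$. Equation (2) then expresses the bound through the permutation estimate.

**Corollary 1.** *With probability at least $1-\delta$, the empirical risk minimizer $g$ satisfies*

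$$e_{\rm out}(g)\le e_{\rm in}(g)+2\widehat e_{\rm gen}(\mathcal H|D)+4\bar y\,\mathbb E_\pi[\bar g^\pi]+4\sqrt{\frac8n\ln\frac3\delta}.$$

**Remarks.** Closure under negation was used only to get $V-U\le Q^\pi$. Theorems 1 and 2 therefore hold for any $\mathcal H$ if $Q^\pi$ is defined with an absolute value.

The factor $4$ multiplying $\mathcal P_{\rm out}$ cannot be lowered. Let $\mathbf x$ be uniform on $n^2$ points, let $y$ be a function of $\mathbf x$, and let $\mathcal H$ contain all sign functions on these points. The hypothesis that is right on the sample and wrong elsewhere shows that $G\ge4(1-1/n)$, while $\mathcal P_{\rm out}\le1$.

## 4 Discussion

The obstacle in the original proof is that the signs $r_i=y_{\pi_i}y_i$, which turn the true labels into the permuted ones, depend on the data. That proof symmetrizes against one ghost data set and borrows signs $r_i''=y''_{\pi_i}y''_i$ from a second. It then matches the $n!$ borrowed sequences with the true ones and bounds the mismatch. Conditioning on $\mathbf y$ makes the true signs constants, so all four steps are replaced by (4). The only cost is the scalar term $|\bar y-\mu|$ in (5).

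Conditioning also avoids a delicate point in the matching step (Magdon-Ismail and Mertsalov, 2011, Lemma 5). That step is proved after sorting each sample by label, whereas the symmetrization is proved for the unsorted *iid* samples, and the order matters. For $h\equiv1$, the sum $\frac1n\sum_ir_iy_ih(\mathbf x_i)$ equals $\bar y$ for every $\pi$, and so tends to $\mu$. Without sorting, the average over $\pi$ of $\frac1n\sum_ir_i''y_ih(\mathbf x_i)$ is $\bar y''\cdot\frac1n\sum_iy_i''y_i$, which tends to $\mu^3$. When $0<|\mu|<1$, joining the two steps thus requires an additional argument. The proof above never reorders the data, and it confirms the theorem as stated.

Binary labels are essential to our argument, since a permutation must either keep a label or negate it. Like the original theorem, it makes no claim about regression or multi-class problems.
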